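# A least-squares proof that two relaxations of the mixed postman problem are equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixed postman problem has a formulation by circulations and a formulation by cuts. Their linear programming relaxations are known to be equivalent: the cut polyhedron is obtained from the circulation polyhedron by adding the two variables of each edge. We give a short, self-contained proof for all finite mixed graphs and all real feasible points. The value of each edge is divided between its two directions so as to minimize the sum of the squared vertex excesses. A single cut constraint then shows that every excess is zero.

*Mathematics Subject Classification:* 05C45, 90C35.
*Keywords and phrases:* circulation, least squares, linear programming relaxation, mixed graph, postman problem.

## 1 Introduction

A postman must walk along every street of a town and return to his starting point as cheaply as possible. If the streets are all one-way or all two-way, a best route can be found in polynomial time, as Edmonds and Johnson showed [6]. With streets of both kinds we have the *mixed postman problem*, which Papadimitriou proved NP-hard [13]. Lower bounds for it are commonly obtained by relaxing one of the two integer programs recalled in Section 3.

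Zaragoza Martínez [15] proved that the two relaxations are equivalent. His first proof scales a rational point and applies the Ford–Fulkerson characterization of mixed Eulerian graphs [7]. His second finds generators for a Fourier–Motzkin projection cone. Another proof is due to Corberán, Mota and Sanchis [4]. The equivalence can also be deduced from Hoffman's circulation theorem [9], which then carries the whole difficulty.

We prove the equivalence (Theorem 4.1.1) and its form as a projection (Theorem 4.1.2) from one counting identity and a perturbation of a single edge. The only outside fact we use is that a continuous function attains its minimum on a nonempty compact set. In particular, the proof needs no paths, induction, duality or flow theorem.

Minimizing a sum of squares is a known device. Reading tight sets from the level sets of a minimum-norm point goes back to Fujishige [8]. Local balancing and quadratic potentials were used for multicommodity flows by Awerbuch and Leighton [1] and by Liu [11]. Closest to our argument is work on dense subgraphs: Danisch, Chan and Sozio [5] minimize the sum of squared outdegrees over fractional orientations, and Christiansen, van der Hoog and Rotenberg [2, proof of Theorem 9] apply a one-edge perturbation to a minimizer. Our contribution is to use this device in place of the flow theory and polyhedral theory behind the equivalence. Section 4.2 lists the steps that it removes.

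## 2 Preliminaries

Let $M=(V,E,A)$ be a finite mixed graph with vertex set $V$, undirected *edges* $E$ and directed *arcs* $A$. Loops and parallel elements are allowed. Connectivity matters for the existence of postman tours, but our theorems do not require it.

To each edge $e$ we associate two opposite arcs $e^+$ and $e^-$ joining its ends, and we let $B$ be the set of all these new arcs. For $S\subseteq V$, put $\bar S=V\setminus S$. We write $\delta_E(S)$ for the set of edges between $S$ and $\bar S$. We write $\delta_A(S)$ and $\delta_B(S)$ for the sets of arcs of $A$ and of $B$ that go from $S$ to $\bar S$. For a vector $z$ and a set $T$ of its indices, $z(T)=\sum_{t\in T}z_t$.

The *excess* $b_v$ of a vector $y\in\mathbb R^{A\cup B}$ at a vertex $v$ is the sum of $y$ over the arcs entering $v$ minus its sum over the arcs leaving $v$. Every arc enters one vertex and leaves one, so $b(V)=0$. We call $y$ a *circulation* if $b=0$.

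A *splitting* of $x\in\mathbb R_+^{E\cup A}$ is a nonnegative vector $y\in\mathbb R^{A\cup B}$ such that

$$
y_a=x_a\quad(a\in A),\qquad y_{e^+}+y_{e^-}=x_e\quad(e\in E). \tag{1}
$$

## 3 Integer programming formulations

Fix a cost vector $c\in\mathbb R^{E\cup A}$. In the postman problem the costs are nonnegative, but their signs play no role here.

### 3.1 First formulation

The formulation of Kappauf and Koehler [10] and Christofides et al. [3] counts the traversals of an edge separately in each direction. It minimizes

$$
\sum_{a\in A}c_ay_a+\sum_{e\in E}c_e(y_{e^+}+y_{e^-}) \tag{2}
$$

over the nonnegative integer circulations $y$ that satisfy

$$
y_a\ge1\quad(a\in A),\qquad y_{e^+}+y_{e^-}\ge1\quad(e\in E). \tag{3}
$$

The relaxation drops integrality. Its feasible set $\mathcal Q^1(M)$ consists of the nonnegative real circulations satisfying (3).

### 3.2 Second formulation

The formulation of Nobert and Picard [12] has one variable for each edge and each arc. It minimizes $c^\top x$ over the integer vectors $x$ on $E\cup A$ that give every vertex even total degree and satisfy

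$$
x_f\ge 1\quad(f\in E\cup A), \tag{4}
$$

$$
\sigma_x(S):=x(\delta_A(\bar S))+x(\delta_E(S))-x(\delta_A(S))\ge0\quad(S\subseteq V). \tag{5}
$$

The relaxation drops integrality and parity. Its feasible set $\mathcal Q^2(M)$ consists of the real vectors satisfying (4) and (5).

## 4 Linear programming relaxations

We first prove the two forms of the equivalence, numbered as in [15]. We then compare the argument with earlier ones.

### 4.1 Equivalence

**Theorem 4.1.1 (Zaragoza Martínez [15]; see also [4])** *Let $M$ be a finite mixed graph. Every $y\in\mathcal Q^1(M)$ is a splitting of some $x\in\mathcal Q^2(M)$, and every $x\in\mathcal Q^2(M)$ has a splitting $y\in\mathcal Q^1(M)$. In both cases $x$ and $y$ have the same cost, for every $c$.*

*Proof:* Suppose that $y$ is a splitting of $x$, with excess vector $b$. By (1), the cost (2) equals $c^\top x$, and (3) is equivalent to (4). For any $S\subseteq V$, the arcs inside $S$ cancel in $b(S)$, so

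$$
b(S)=x(\delta_A(\bar S))-x(\delta_A(S))+y(\delta_B(\bar S))-y(\delta_B(S)).
$$

Since $x(\delta_E(S))=y(\delta_B(\bar S))+y(\delta_B(S))$, we obtain

$$
\sigma_x(S)=b(S)+2\,y(\delta_B(S)). \tag{6}
$$

($\Rightarrow$) Given $y\in\mathcal Q^1(M)$, define $x$ by (1). As $b=0$ and $y\ge0$, identity (6) gives (5). Hence $x\in\mathcal Q^2(M)$.

($\Leftarrow$) Let $x\in\mathcal Q^2(M)$. Its splittings form a nonempty compact set, since they are given by choosing $y_{e^+}\in[0,x_e]$ for each edge $e$. Take a splitting $y$ that minimizes $\sum_{v\in V}b_v^2$, and let

$$
S=\{v\in V: b_v<0\}.
$$

Suppose that $y$ is positive on an arc of $B$ from $u\in S$ to $v\notin S$. Moving a small amount $\epsilon>0$ from this arc to its opposite gives another splitting. This raises $b_u$ by $2\epsilon$, lowers $b_v$ by $2\epsilon$, and leaves the other excesses unchanged. The sum of squares changes by $4\epsilon(b_u-b_v+2\epsilon)$, which is negative for small $\epsilon$ because $b_u<0\le b_v$. This contradicts the choice of $y$.

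Thus $y(\delta_B(S))=0$, and (6) and (5) give $b(S)=\sigma_x(S)\ge0$. Every term of $b(S)$ is negative, so $S$ is empty. Now $b\ge0$ and $b(V)=0$, whence $b=0$ and $y\in\mathcal Q^1(M)$. $\square$

To state the result as a projection, keep both sets of variables. Let $\mathcal Q^3(M)$ be the polyhedron of all $z\in\mathbb R_+^{E\cup A\cup B}$ such that:

- the restriction of $z$ to $A\cup B$ is a circulation;
- $z_e=z_{e^+}+z_{e^-}$ for all $e\in E$;
- $z_f\ge1$ for all $f\in E\cup A$.

This is the system (24)–(29) of [15].

**Theorem 4.1.2 (Zaragoza Martínez [15])** *For every finite mixed graph $M$, deleting the coordinates in $B$ maps $\mathcal Q^3(M)$ onto $\mathcal Q^2(M)$.*

*Proof:* A vector lies in $\mathcal Q^3(M)$ exactly when its restriction $y$ to $A\cup B$ belongs to $\mathcal Q^1(M)$ and is a splitting of its restriction $x$ to $E\cup A$. By Theorem 4.1.1, the vectors $x$ that arise in this way are those of $\mathcal Q^2(M)$. $\square$

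### 4.2 Comparison with earlier proofs

Nothing in this subsection is needed for the proofs above. The direction ($\Rightarrow$) is the same count as in [15], and the simplification concerns ($\Leftarrow$). We compare with both proofs in [15] and with the standard route through network flows. We have not examined the details of the proof in [4], which treats the more general mixed general routing problem.

*Eulerian graphs.* The first proof in [15] takes a rational $x$, scales it to an even integer vector, and replaces each edge and arc by that many copies. It then invokes the Ford–Fulkerson theorem and reads a splitting from an Eulerian tour. That theorem is an integral form of the statement being proved, and irrational points need an additional argument. The proof above treats every real $x$ directly.

*Projection.* The second proof in [15] uses the dual description of a projected polyhedron. It then shows, by repeated reduction, that five families of vectors generate the projection cone. The proof above needs neither step, and it applies (5) to just one explicitly given set.

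*Network flows.* Hoffman's theorem concerns a directed graph with real bounds $\ell\le h$ on its arcs. It says that a circulation $g$ with $\ell\le g\le h$ exists if and only if, for every vertex set, the sum of $\ell$ over the leaving arcs is at most the sum of $h$ over the entering arcs. Put the bounds $[x_a,x_a]$ on each $a\in A$ and $[-x_e,x_e]$ on each $e^+$, and omit the arcs $e^-$. Hoffman's condition becomes (5), and $y_{e^\pm}=(x_e\pm g_{e^+})/2$ gives the required splitting.

This reduction only restates the problem, so the proof of Hoffman's theorem must be counted as part of it. The short textbook proof [14, Theorem 11.2] also makes an extremal choice, minimizing $\sum_v|b_v|$. It then builds a residual graph, augments along a path to show that no vertex of positive excess can reach one of negative excess, and obtains the cut by reachability.

With squares, these three steps disappear. A small transfer between a vertex of negative excess and one of zero excess leaves $\sum_v|b_v|$ unchanged, but strictly lowers $\sum_vb_v^2$. For this reason a single edge can replace the augmenting path, and the signs of the excesses already determine the cut.

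## 5 Open problems

Our argument concerns the relaxations only, and it does not settle the integrality questions posed in [15]. Nor does it prove the integral theorem of Ford and Fulkerson. If $x$ is integral with even total degrees, every integral splitting has even excesses, but a step with $\epsilon=1$ gains nothing when $b_u=-2$ and $b_v=0$. We do not know whether some other simple potential gives an equally short one-edge proof of that theorem.
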